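\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}


\begin{document}

\title[A Short Convergence Proof for Generalized BIP]{A Short Convergence Proof for the Generalized Block-Iterative Projection Method for Cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor, Reem and Zaknoon [J. Global Optim. 84 (2022), 967--987] proved that the block-iterative projections (BIP) method converges globally, for every sequence of weights, when the projections are replaced by continuous cutters and the steps are adaptively perturbed. We give a self-contained proof of their theorem, in full generality, which takes about one page. It rests on the observation that the distance from the iterates to an accumulation point, truncated at a small level, can increase only by summable amounts. The argument also shows that the perturbations are automatically summable, that continuity can be weakened, and that the unperturbed method converges under extrapolation with no additional assumption.
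\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background and contributions}

The \textit{common fixed point problem} asks for a point left fixed by each of finitely many operators $T_1,\ldots,T_m$ on $\mathbb{R}^n$. For orthogonal projections onto closed convex sets this is the \textit{convex feasibility problem}, for which Aharoni and Censor \cite{AC} devised the BIP method. A step of BIP moves the current point toward a weighted average of its projections, and the weights may change freely from step to step.

Censor, Reem and Zaknoon \cite{CRZ} extended BIP to continuous cutters with adaptive perturbations. Their main theorem, restated below as Theorem~\textbf{\ref{thm:main}}, says that the iterates always converge, and that the limit is fixed by every operator whose weights have an infinite sum. The difficulty lies in the convergence. The iterates are Fej\'er monotone with respect to common fixed points, but an accumulation point need not be a common fixed point, and so the usual way of passing from a subsequence to the whole sequence is unavailable.

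Our contribution is a short and direct proof. We take an arbitrary accumulation point $u$ and do not ask whether it is a common fixed point. An operator which fixes $u$ cannot move an iterate away from $u$. An operator which does not fix $u$ has a residual bounded away from zero near $u$, and so its effect there is dominated by the weighted squared residuals, which are summable. Hence, for small $\rho>0$, the sequence $\min\{\|x^k-u\|,\rho\}$ increases only by summable amounts. A subsequence of it tends to zero, and therefore all of it does.

Apart from elementary algebra, the proof uses the Bolzano--Weierstrass theorem once, and the continuity of the operators at the single point $u$. No result from the literature on projection methods is invoked. Three by-products are given in Remarks \textbf{\ref{rem:summable}}--\textbf{\ref{rem:extrapolation}}.

\subsection{Paper layout}

We fix the notation in Section~\textbf{\ref{sec:Notation}} and recall the algorithm in Section~\textbf{\ref{sec:GBIP}}. Section~\textbf{\ref{sec:Variants}} reviews earlier proofs and identifies what we borrow from them. Section~\textbf{\ref{sec:Convergence}} contains the theorem, its proof and the by-products.

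\section{Notation and basic definitions}\label{sec:Notation}

We keep the notation of \cite{CRZ}. Thus $X:=\mathbb{R}^n$, with its Euclidean inner product and norm, $d(x,C)$ is the distance from a point $x$ to a set $C$, and $B[x,r]:=\{y\in X\mid \|y-x\|\leq r\}$ for $r\in[0,\infty]$. The iteration index $k$ runs over $0,1,2,\ldots$, and $I:=\{1,\ldots,m\}$. A \textit{weight function} is a map $w:I\to[0,1]$ whose values add up to $1$.

An operator $T:X\to X$ is a \textit{cutter} if its fixed point set $\textnormal{Fix}(T)$ is nonempty and $\langle x-T(x),z-T(x)\rangle\leq 0$ for all $x\in X$ and $z\in\textnormal{Fix}(T)$. We use this inequality in the equivalent form
\begin{equation}\label{eq:cutter}
\langle x-z,T(x)-x\rangle\leq-\|T(x)-x\|^2,\qquad x\in X,\ z\in\textnormal{Fix}(T).
\end{equation}
This class goes back to \cite{BC,Combettes}. It contains orthogonal projections and subgradient projections; see \cite{Cegielski} for a systematic treatment.

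Given cutters $(T_i)_{i\in I}$ and a weight function $w$, we write
\[
Q_i:=\textnormal{Fix}(T_i),\qquad Q:=\bigcap_{i\in I}Q_i,\qquad T_w:=\sum_{i\in I}w(i)T_i,\qquad r_i(x):=\|T_i(x)-x\|.
\]
The \textit{residual} $r_i$ vanishes exactly on $Q_i$.

\section{The generalized BIP method}\label{sec:GBIP}

The following is \cite[Algorithm 3.1]{CRZ}.

\begin{alg}\label{alg:GBIP}\textbf{Generalized BIP}

\smallskip
\noindent\textbf{Input:} Cutters $(T_i)_{i\in I}$ with $Q\neq\emptyset$; a point $x^0\in X$; a value $\sigma\in(0,\infty]$ with $\sigma>d(x^0,Q)$; numbers $\tau_1,\tau_2>0$ with $\tau_1+\tau_2\leq2$; for each $k$, a relaxation parameter $\lambda_k\in[\tau_1,2-\tau_2]$ and a weight function $w_k$.

\smallskip
\noindent\textbf{Iterative step:} Put
\begin{equation}\label{eq:GBIP}
x^{k+1}:=x^k+\lambda_k(T_{w_k}(x^k)-x^k)+e^k,\qquad e^k:=\sum_{i\in I}w_k(i)e^{k,i},
\end{equation}
where the vectors $e^{k,i}\in X$ are subject only to
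\begin{equation}\label{eq:error}
\|e^{k,i}\|\leq\frac12\cdot\frac{\lambda_k(2-\lambda_k)r_i(x^k)^2}{\sqrt{\zeta_{k,i}}+\lambda_kr_i(x^k)+2\sigma},
\end{equation}
with $\zeta_{k,i}:=(\lambda_kr_i(x^k)+2\sigma)^2+\lambda_k(2-\lambda_k)r_i(x^k)^2$.
\end{alg}

\begin{remark}\label{rem:sigma}
For $\sigma=\infty$, condition \textbf{(\ref{eq:error})} means that every $e^{k,i}$ is zero. The same sequence is then generated by the algorithm with any finite $\sigma>d(x^0,Q)$, and this replacement only strengthens the conclusion of Theorem~\textbf{\ref{thm:main}}. We may therefore assume in the proofs that $\sigma<\infty$.
\end{remark}

\section{Variants of BIP and their convergence proofs}\label{sec:Variants}

We list the arguments closest to ours and compare them with Section~\textbf{\ref{sec:Convergence}}.

\textbf{(1)} Aharoni and Censor \cite[Theorem 1]{AC} treat orthogonal projections without perturbations; see also \cite[Section 5.6]{CZ}. We owe a central idea to their proof and to its extension in \cite{CRZ}: the indices are split according to whether an accumulation point $u$ lies in $Q_i$, and motion away from $u$ is paid for by progress toward a point of $Q$.

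\textbf{(2)} The proof in \cite[Section 5]{CRZ} is the only earlier proof of the full theorem known to us. It rests on four lemmas. Its perturbed Fej\'er inequality does not quantify the decrease, so a uniform decrease on compact sets is obtained by successive extractions of subsequences of points, relaxation parameters and perturbations. Another compactness argument bounds the motion away from $u$. One then supposes that there are two accumulation points and, in a nested argument by contradiction, examines the first exit of the iterates from a ball around one of them. The limit is located by a further argument on a new ball.

In our proof the explicit inequality of Lemma~\textbf{\ref{lem:Fejer}} takes the place of the four lemmas. The truncation in Lemma~\textbf{\ref{lem:truncation}} removes the second accumulation point, the exit time and the arguments by contradiction. The location of the limit is then read off from an inequality which is already at hand.

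\textbf{(3)} The unperturbed inequality \textbf{(\ref{eq:classical})} below is classical. So are the resulting summability of the weighted squared residuals and its use in locating a limit; see Fl\aa m and Zowe \cite{FZ} and Bauschke and Borwein \cite[Lemma 3.2 and Theorem 3.20]{BB}. The convergence results of these papers, and their refinement by Szwarc \cite{Szwarc}, place additional conditions on the weights or on the sets. The unperturbed sequential case, with finitely many fixed continuous paracontractions, is treated by Elsner, Koltracht and Neumann \cite{EKN}.

\textbf{(4)} Cegielski and Censor \cite[Theorem 9.27]{CC}, see also \cite[Theorem 5.8.15]{Cegielski}, allow discontinuous cutters under a demi-closedness assumption, and require regularity conditions on the weights. According to the comparison in \cite[Section 4]{CRZ}, on which we rely here, their result essentially recovers that of \cite{AC} but admits no perturbations. The closedness condition in Remark~\textbf{\ref{rem:continuity}} is the finite-dimensional form of this standard assumption.

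\textbf{(5)} The convergence of a nonnegative sequence with summable increases is the basic tool of quasi-Fej\'er analysis; see Combettes \cite{Combettes}. Lemma~\textbf{\ref{lem:truncation}} is an elementary local form of it, and we claim no novelty for that lemma in isolation. A general notion of local Fej\'er monotonicity is studied by Kohlenbach and Pinto \cite{KP}.

\textbf{(6)} The sequel \cite{CRZ2} to \cite{CRZ} considers the method with extrapolated relaxation parameters. Convergence is proved there when the weights satisfy an intermittency condition, or when all the weight sums diverge and $Q$ has an interior point. Remark~\textbf{\ref{rem:extrapolation}} shows that neither intermittency nor an interior point is needed.

\section{The global convergence theorem and its proof}\label{sec:Convergence}

\begin{theorem}[{\cite[Theorem 5.1]{CRZ}}]\label{thm:main}
Let $(x^k)_{k=0}^\infty$ be generated by Algorithm~\textbf{\ref{alg:GBIP}} with continuous cutters $(T_i)_{i\in I}$. Put $\widehat I:=\{i\in I\mid\sum_{k=0}^\infty w_k(i)=\infty\}$ and $\widehat Q:=\bigcap_{i\in\widehat I}Q_i$, an empty intersection being $X$. Then $(x^k)_{k=0}^\infty$ converges, and its limit lies in $\widehat Q\cap B[x^0,2\sigma]$. In particular, the limit lies in $Q\cap B[x^0,2\sigma]$ when $\widehat I=I$.
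\end{theorem}

We precede the proof by two short lemmas. Recall that $\sigma<\infty$ by Remark~\textbf{\ref{rem:sigma}}, and set
\[
y^{k,i}:=x^k+\lambda_k(T_i(x^k)-x^k)+e^{k,i},
\]
\[
\delta_{k,i}:=\frac{\lambda_k(2-\lambda_k)}{8\sigma}\,r_i(x^k)^2,\qquad \delta_k:=\sum_{i\in I}w_k(i)\delta_{k,i}.
\]
Since $\sqrt{\zeta_{k,i}}\geq2\sigma$, condition \textbf{(\ref{eq:error})} gives $\|e^{k,i}\|\leq\delta_{k,i}$, and this is all that we use about the perturbations. Since $x^{k+1}=\sum_{i\in I}w_k(i)y^{k,i}$, we also have
\begin{equation}\label{eq:average}
\|x^{k+1}-z\|\leq\sum_{i\in I}w_k(i)\|y^{k,i}-z\|,\qquad z\in X.
\end{equation}

\begin{lemma}\label{lem:Fejer}
If $z\in Q_i$ and $\|x^k-z\|\leq2\sigma$, then $\|y^{k,i}-z\|\leq\|x^k-z\|-\delta_{k,i}$.
\end{lemma}

\begin{proof}
Let $p:=x^k+\lambda_k(T_i(x^k)-x^k)$. Expanding the square and using \textbf{(\ref{eq:cutter})}, we get
\begin{equation}\label{eq:classical}
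\|p-z\|^2\leq\|x^k-z\|^2-\lambda_k(2-\lambda_k)r_i(x^k)^2.
\end{equation}
In particular $\|p-z\|\leq\|x^k-z\|\leq2\sigma$, and so
\[
8\sigma\delta_{k,i}\leq\|x^k-z\|^2-\|p-z\|^2\leq4\sigma\bigl(\|x^k-z\|-\|p-z\|\bigr).
\]
Thus $\|p-z\|\leq\|x^k-z\|-2\delta_{k,i}$. The claim follows because $\|y^{k,i}-p\|=\|e^{k,i}\|\leq\delta_{k,i}$.
\end{proof}

\begin{lemma}\label{lem:truncation}
Let $a_k,\varepsilon_k\geq0$ satisfy $\liminf_{k\to\infty}a_k=0$ and $\sum_{k=0}^\infty\varepsilon_k<\infty$. Suppose that, for some $\rho>0$, one has $a_{k+1}\leq a_k+\varepsilon_k$ whenever $a_k<\rho$. Then $a_k\to0$.
\end{lemma}

\begin{proof}
Put $b_k:=\min\{a_k,\rho\}$. Then $b_{k+1}\leq b_k+\varepsilon_k$ for \textit{every} $k$: by hypothesis if $a_k<\rho$, and because $b_{k+1}\leq\rho=b_k$ otherwise. Hence $b_k+\sum_{t\geq k}\varepsilon_t$ is nonincreasing in $k$. Its lower limit is $0$, so it tends to $0$. Thus $b_k\to0$, and $a_k=b_k$ for all large $k$.
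\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Fix $q\in Q$ with $\|x^0-q\|\leq\sigma$, and let $B:=B[q,\sigma]$. Any two points of $B$ are at most $2\sigma$ apart.

\medskip
\noindent\textbf{Step 1: All $x^k$ and $y^{k,i}$ lie in $B$, and $(\delta_k)_{k=0}^\infty$ is summable.}
We have $x^0\in B$. If $x^k\in B$, then Lemma~\textbf{\ref{lem:Fejer}} with $z:=q$ shows that $y^{k,i}\in B$ for all $i\in I$ and, by \textbf{(\ref{eq:average})}, that $\|x^{k+1}-q\|\leq\|x^k-q\|-\delta_k$. In particular $x^{k+1}\in B$. By induction these statements hold for all $k$, and telescoping gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\delta_k\leq\|x^0-q\|.
\end{equation}

\medskip
\noindent\textbf{Step 2: $(x^k)_{k=0}^\infty$ converges.}
By Step 1 the sequence has an accumulation point $u\in B$. If $u\notin Q_i$, then $r_i(u)>0$. As $I$ is finite and each $r_i$ is continuous at $u$, there is $\rho>0$ such that
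\begin{equation}\label{eq:rho}
r_i(x)\geq\rho\quad\text{whenever } u\notin Q_i\text{ and }\|x-u\|<\rho.
\end{equation}
With $\gamma:=\tau_1\tau_2\rho^2/(8\sigma)>0$, it follows that
\begin{equation}\label{eq:gamma}
\delta_{k,i}\geq\gamma\quad\text{whenever } u\notin Q_i\text{ and }\|x^k-u\|<\rho.
\end{equation}
Suppose that $\|x^k-u\|<\rho$. Then, for every $i\in I$,
\[
\|y^{k,i}-u\|\leq\|x^k-u\|+\frac{2\sigma}{\gamma}\,\delta_{k,i}.
\]
Indeed, if $u\in Q_i$, this follows from Lemma~\textbf{\ref{lem:Fejer}}, which applies since $x^k,u\in B$. If $u\notin Q_i$, then the left-hand side is at most $2\sigma$ since $y^{k,i},u\in B$, while the last term is at least $2\sigma$ by \textbf{(\ref{eq:gamma})}. Now \textbf{(\ref{eq:average})} yields
\[
\|x^{k+1}-u\|\leq\|x^k-u\|+\frac{2\sigma}{\gamma}\,\delta_k\quad\text{whenever }\|x^k-u\|<\rho.
\]
By \textbf{(\ref{eq:sum})} and Lemma~\textbf{\ref{lem:truncation}}, with $a_k:=\|x^k-u\|$ and $\varepsilon_k:=2\sigma\delta_k/\gamma$, we obtain $x^k\to u$.

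\medskip
\noindent\textbf{Step 3: $u\in\widehat Q\cap B[x^0,2\sigma]$.}
If $u\notin Q_i$, then \textbf{(\ref{eq:gamma})} gives $\gamma w_k(i)\leq\delta_k$ for all large $k$, so $i\notin\widehat I$ by \textbf{(\ref{eq:sum})}. Hence $u\in\widehat Q$. Finally, $\|u-x^0\|\leq2\sigma$ since $u,x^0\in B$.
\end{proof}

The following remarks are not needed for the theorem. They record what else the argument gives.

\begin{remark}\label{rem:summable}
The summability of the perturbations is left undecided in \cite[Remark 3.6]{CRZ}. They are always summable. Indeed, $\|e^k\|\leq\delta_k$, and taking the infimum over $q\in Q\cap B[x^0,\sigma]$ in \textbf{(\ref{eq:sum})} gives
\[
\sum_{k=0}^\infty\|e^k\|\leq d(x^0,Q).
\]
\end{remark}

\begin{remark}\label{rem:continuity}
An extension to discontinuous cutters is raised in \cite[Remark 5.9]{CRZ}. We used continuity only to obtain \textbf{(\ref{eq:rho})}. For this it suffices that each $T_i-Id$ be \textit{closed at $0$}, meaning that $z^j\to z$ and $r_i(z^j)\to0$ imply $z\in Q_i$. Indeed, if $u\notin Q_i$, then this property keeps $r_i$ bounded away from zero on some neighborhood of $u$. Hence Theorem~\textbf{\ref{thm:main}} holds under this weaker assumption.

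This covers the subgradient projection of any convex $f:X\to\mathbb{R}$ with a nonempty zero-level-set, for any selection $g(x)\in\partial f(x)$. Such an operator is a cutter whose fixed point set is $\{x\in X\mid f(x)\leq0\}$, and its residual is $f(x)/\|g(x)\|$ where $f(x)>0$; see \cite[Section 4.2]{Cegielski}. Since $f$ is continuous and $g$ is locally bounded, the residual is bounded away from zero near every point at which $f$ is positive.

Some assumption on the cutters is necessary. On $X:=\mathbb{R}$, let $T(x):=(x+1)/2$ for $x>1$ and $T(x):=0$ otherwise. This is a cutter with $\textnormal{Fix}(T)=\{0\}$, but its iterates from $x^0:=2$ converge to $1$.
\end{remark}

\begin{remark}\label{rem:extrapolation}
The extrapolated method studied in \cite{CRZ2} is \textbf{(\ref{eq:GBIP})} with $e^k=0$ and $\lambda_k\in[\tau_1,(2-\tau_2)L_k]$. Here
\[
s_k:=\sum_{i\in I}w_k(i)r_i(x^k)^2,\qquad L_k:=\frac{s_k}{\|T_{w_k}(x^k)-x^k\|^2},
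\]
and $L_k:=1$ if the denominator vanishes. We claim that, for continuous cutters with $Q\neq\emptyset$ and arbitrary weights, this sequence also converges to a point of $\widehat Q$.

The upper bound on $\lambda_k$ gives $\|x^{k+1}-x^k\|^2\leq(2-\tau_2)\lambda_ks_k$. Hence, for every $z\in X$,
\[
\|x^{k+1}-z\|^2\leq\|x^k-z\|^2+2\lambda_k\sum_{i\in I}w_k(i)\langle x^k-z,T_i(x^k)-x^k\rangle+(2-\tau_2)\lambda_ks_k.
\]
For $z\in Q$, the right-hand side is at most $\|x^k-z\|^2-\tau_2\lambda_ks_k$ by \textbf{(\ref{eq:cutter})}. So the sequence is bounded and $\sum_{k=0}^\infty\lambda_ks_k<\infty$.

Now take for $z$ an accumulation point $u$, and choose $\rho$ as in \textbf{(\ref{eq:rho})}. If $\|x^k-u\|<\rho$, then the $i$-th inner product above is at most $r_i(x^k)^2$. This follows from \textbf{(\ref{eq:cutter})} when $u\in Q_i$, and from the Cauchy--Schwarz inequality and \textbf{(\ref{eq:rho})} when $u\notin Q_i$. Therefore
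\[
\|x^{k+1}-u\|^2\leq\|x^k-u\|^2+4\lambda_ks_k\quad\text{whenever }\|x^k-u\|^2<\rho^2,
\]
and Lemma~\textbf{\ref{lem:truncation}} yields $x^k\to u$. If $u\notin Q_i$, then $\tau_1\rho^2w_k(i)\leq\lambda_ks_k$ for all large $k$, so $i\notin\widehat I$. Thus $u\in\widehat Q$.
\end{remark}

\end{document}
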